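# Reconstructing Markov processes with a bounded number of names

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an anonymous experiment, an observer follows a Markov process and gives a fresh private name to each new state. We study observers who have only $q$ names, and who at each step read the name of the current state and overwrite it at random. We prove that an absolute constant $q$ loses nothing. For irreducible processes on countable state spaces, the two kinds of experiments have distributions that carry the same information, namely the process up to an explicit symmetrization. In particular, every irreducible recurrent process is determined up to isomorphism, with all its transition probabilities. For finite irreducible processes, the distribution of experiments of polynomial length suffices. A single infinite experiment also suffices, except for the starting state. In the worst case, a constant fraction of the states must carry names at the same time.

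*Keywords:* Graph reconstruction; Markov process; Anonymous experiment; Identifiability

## 1. Introduction

How much must an observer remember about the states of an unknown system in order to learn the system? Micali and Zhu [12] showed that independent observers need not share names for the states. Their observers, however, still use private name spaces of unbounded size. Their method also recovers only which transitions are possible, and they leave the recovery of the probabilities open.

We address both points. For irreducible processes, we determine exactly what anonymous experiments reveal, and we show that a constant number of reusable names reveals all of it.

### 1.1. Our model

**Markov processes.** A *process* $(P,v)$ is an irreducible stochastic matrix $P$ on a finite or countable set $V$, together with a starting state $v$. We assume neither reversibility nor finite degrees. An *isomorphism* is a bijection of states that preserves the matrix and the starting state. We write $v=X_0,X_1,\dots$ for the random walk.

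**Anonymous experiments.** As in [12], the anonymous experiment replaces each $X_i$ by the integer $j$ such that $X_i$ is the $j$th distinct state visited.

**Experiments with $q$ names.** Each state carries a name in $\{0,\dots,q-1\}$. Initially all names are $0$, which we call *blank*. At time $i$ the observer reads the name $a_i$ of $X_i$ and replaces it by an independent uniform name $b_i$. The *$q$-name experiment* of length $\ell$ is the record $(a_0,b_0),\dots,(a_\ell,b_\ell)$.

**Example.** The walk $v\to x\to y\to x\to v$ gives the anonymous experiment $1,2,3,2,1$. With three names it may give $(0,1),(0,1),(0,0),(1,2),(1,1)$. This record does not say whether the fourth state is the first or the second.

**Rationale.** A $q$-name experiment can be generated from an anonymous one, so it cannot be more informative. It takes $O(\log q)$ bits per state and per step, whereas naming $n$ states anonymously takes about $\log_2 n$ bits each. In a large system, a typical name is shared by many states, and the observer has no control over the walk.

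### 1.2. Our results for the basic reconstruction problem

Let $F(x,y)>0$ be the probability that the walk started at $x$ ever visits $y$, with $F(x,x)=1$. Put
$$\widehat P(x,y)=P(x,y)\frac{F(y,v)}{F(x,v)},\qquad g(x)=\frac1{F(x,v)}.$$
Let $\Gamma$ be the group of permutations of $V$ that fix $v$ and preserve $\widehat P$. Its orbits are finite (Section 2). Let $\bar g(x)$ be the average of $g$ over the orbit of $x$. The *symmetrization* of $(P,v)$ is the process $(\overline P,v)$ with
$$\overline P(x,y)=\widehat P(x,y)\,\bar g(y)/\bar g(x).$$

**Theorem 1.** *There is an absolute constant $q_0$ such that, for every $q\ge q_0$ and any two irreducible processes on finite or countable state spaces, the following are equivalent.*

*(a) Their $q$-name experiments have the same distribution, for every length.*

*(b) Their anonymous experiments have the same distribution, for every length.*

*(c) Their symmetrizations are isomorphic.*

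**Corollary 1′.** *Let $q\ge q_0$. Among irreducible processes, the distributions of the $q$-name experiments always determine the rooted transition graph up to isomorphism. They determine the whole process up to isomorphism if it is recurrent or if $\Gamma$ is trivial.*

The symmetrization cannot be omitted. Let $P$ be the walk on $\mathbb Z$, started at $0$, that steps right with probability $2/3$ and left with probability $1/3$. Then $\widehat P$ is invariant under reflection, $g(x)=2^{\max(x,0)}$, and $\bar g(x)=(1+2^{|x|})/2$. The first step of $\overline P$ is fair, so $\overline P$ is not isomorphic to $P$. Yet no anonymous experiment tells them apart.

### 1.3. Our results for the refined reconstruction problem

For finite processes we can bound the length of the experiments, or use only one of them.

**Theorem 2.** *Let $q\ge q_0$.*

*(a) There is an absolute constant $C$ such that two irreducible processes with at most $n$ states, $n\ge2$, are isomorphic whenever their $q$-name experiments of length $n^C$ have the same distribution.*

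*(b) There is a rule that, for every finite irreducible process, almost surely recovers the transition matrix from one infinite $q$-name experiment, up to renaming the states. It is not told the number of states, and it does not recover the starting state.*

Thus $O(n)$ bits attached to the states suffice. The next result shows that linearly many states must be used.

**Theorem 3.** *There is $\varepsilon>0$ such that, for infinitely many $n$, there are two non-isomorphic connected rooted graphs on $n$ vertices with the following property. For every $q$, their simple random walks give the same probability to each record during which at most $\varepsilon n$ states are non-blank at any time.*

### 1.4. Scope of the results

These are identifiability results. We give no bound on the number of samples, and our $q_0$ is very large. We do not know whether two names suffice. The proofs use irreducibility and the ability to overwrite names, so they say nothing about reducible processes or about names that never change.

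### 1.5. Related work

**Anonymous experiments.** Micali and Zhu [12] reconstruct a ball with $m$ edges in an undirected graph from anonymous experiments of length $O(m)$. They note extensions to the topology of weighted graphs and of suitably connected directed graphs. Their experiments were later adopted for graph representation learning [9].

**Walks seen through few symbols.** Identifiability from a fixed function of a Markov chain goes back to Blackwell and Koopmans [2]. Benjamini et al. [1] asked how many random colors a graph needs so that the colors seen along a walk determine it. Nguyen [13] showed that, for fixed random colors and simple random walk on $n$ vertices, the threshold is $n^{4/3}$. Theorem 2(b) shows that a constant suffices when the observer overwrites the colors and records what is written, even with arbitrary transition probabilities.

Our names are the lamps of a lamplighter walk [11], and $\widehat P$ is a Doob transform. A gauge ambiguity also appears in the inverse problem of Covi and Lassas [4].

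**Identifying graphs by marking them.** Measuring how a vertex deviates from the majority on each class of a partition comes from Zemlyachenko's degree reduction [15]. Splitting a graph into independent pieces after such a reduction appears in Goldberg's isomorphism test [7]. Potential functions on class sizes are used in [14]. Mobile agents with small storage at the nodes are usually given port numbers [10], which our observers lack.

Egrot and Hirsch [5] asked whether boundedly many reusable sets distinguish finite unweighted digraphs in a two-player game. Our Lemma 3.1 is a statement of a similar kind. We need it for one fixed sequence of operations, since a record cannot branch, and for matrices with arbitrarily many distinct entries. The only external results in our proofs are standard facts on Markov chains and, for Theorem 3, the construction of Cai, Fürer and Immerman [3]. For background on Markov chains see [6].

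### 1.6. Roadmap

Section 2 fixes notation. Section 3 derives Theorem 1 from a combinatorial lemma, which Section 4 proves. Sections 5 and 6 prove Theorems 2 and 3.

## 2. Notation

**The matrix $\widehat P$.** Every row of $\widehat P$ sums to $1$, except that the row of $v$ sums to the return probability $r\le1$. If $P$ is recurrent, then $\widehat P=P$. The *weight* of a walk is the product of the entries of $\widehat P$ along it. Since $P(x,y)=\widehat P(x,y)g(y)/g(x)$ and $g(v)=1$,
$$\text{a walk from $v$ to $x$ has probability } g(x)\cdot(\text{its weight}).\tag{2.1}$$

The weights of the walks of length $t$ from $v$ sum to at most $1$. Hence only finitely many of these walks have weight above a given positive number. By irreducibility, the orbits of $\Gamma$ are therefore finite.

For an orbit $O$, the function $y\mapsto\sum_{x\in O}\widehat P(x,y)$ is constant on orbits. As $\widehat Pg=g$, we get $\sum_O\widehat P\bar g=\sum_O\widehat Pg=\sum_O\bar g$. Both $\widehat P\bar g$ and $\bar g$ are constant on $O$, so they agree. Thus $\overline P$ is stochastic.

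**Tables.** A *table* is a finite set $U$ with a function $\chi:U\times U\to\mathbb R$. A *pointed table* also has two distinguished elements $v,u$. Two pointed tables have the same *format* if they have the same size and $v=u$ holds in both or in neither.

**Scripts.** We keep $k$ subsets of $U$, called *registers*. Initially register 1 is $\{v\}$, register 2 is $\{u\}$, and the others are empty. The *pattern* of an element is the set of registers containing it. A *script* is a finite sequence of operations of two kinds.

- $\mathtt{Rewrite}(a,b)$: choose any element of pattern $a$ and give it pattern $b$.
- $\mathtt{Assert}(i,j,\alpha)$, allowed when registers $i,j$ are singletons $\{x\},\{y\}$: fail unless $\chi(x,y)=\alpha$.

A pointed table *passes* the script if some sequence of choices avoids failure. At every step, the number of elements of each pattern depends only on the script and the format.

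## 3. Theorem 1: an identifiability result

The combinatorial core of the paper is the following lemma.

**Lemma 3.1.** *There is an absolute constant $k$ with the following property. For every pointed table with $n$ elements there is a script of length $O(n^{O(1)})$ on $k$ registers, which never changes registers 1 and 2, such that a pointed table of the same format passes it if and only if the two are isomorphic.*

We take $q_0=2^k+1$ and let $2^k$ of the non-blank names stand for the patterns.

The idea of this section is that linear combinations of record probabilities can execute a script. Summing over suitable records moves the observer to a marked state. Going around a closed route measures a transition probability, and a polynomial in this measurement tests its value.

### 3.1. Balanced pairs

A *configuration* consists of the names of all states, finitely many of them non-blank, and the observer's position. We consider finite signed measures on configurations, with the $\ell^1$ norm, and let operators act on the right.

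Let $M$ move the position according to $P$. Let $W_{ab}$ discard the configurations in which the current name is not $a$, and change that name to $b$ in the others. Both are contractions. A *word* is a product of such operators.

Given two processes, call a pair of measures $(\mu,\mu')$ *balanced* if $\mu w$ and $\mu'w$ have the same total mass for every word $w$. Balanced pairs form a closed linear space, which is invariant under $M$ and every $W_{ab}$.

Let $\delta_v$ be the point mass on the blank configuration with position $v$. The probability of a record is $q^{-\ell-1}$ times the mass of
$$\delta_vW_{a_0b_0}MW_{a_1b_1}\cdots MW_{a_\ell b_\ell}.$$
We have $\sum_aW_{aa}=I$ and $W_{ab}W_{cd}=\mathbf 1[b=c]\,W_{ad}$. So the mass of any $\delta_vw$ is a fixed linear combination of record probabilities. Hence condition (a) of Theorem 1 implies that $(\delta_v,\delta_{v'})$ is balanced.

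### 3.2. Executing a script

For $U\subseteq V$ containing $v$, an *embedding* of $U$ into $(P',v')$ is an injection $\phi:U\to V'$ such that $\phi(v)=v'$ and $\widehat{P'}(\phi x,\phi y)=\widehat P(x,y)$ for all $x,y\in U$.

**Lemma 3.2.** *Let $U\subseteq V$ be finite and $v,u\in U$. There is a nonnegative operator $L$, defined for every process, with two properties.*

*(i) It maps balanced pairs supported on blank configurations to balanced pairs.*

*(ii) In any process $(P',v')$, the measure $\delta_{v'}L$ gives positive mass to position $u'$ if and only if some embedding of $U$ maps $u$ to $u'$.*

**Proof.** Let $N_i$ be the sum of $W_{aa}$ over the patterns $a$ that contain register $i$. Define
$$J=\sum_{t\ge0}2^{-t-1}M^t,\qquad T_i=\sum_{t\ge0}\big((I-N_i)M\big)^tN_i .$$
Both are substochastic, and both series converge in norm when applied to a finite measure. So both preserve balance. The operator $J$ reaches every state with positive weight. If register $i$ is $\{x\}$, then $T_i$ moves the observer from $z$ to $x$ with weight $F(z,x)>0$.

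Take the script of Lemma 3.1 for $(U,\widehat P,v,u)$. The operator $L$ first applies $W_{0a}$, where $a$ is the initial pattern of $v$. For each other element of $U$ it then applies $JW_{0a}$ with that element's initial pattern. This selects, with positive weight, every pointed subset of $V'$ of the right format whose first distinguished element is the starting state.

Next $L$ executes the script. For $\mathtt{Rewrite}(a,b)$ it applies $JW_{ab}$.

For $\mathtt{Assert}(i,j,\alpha)$ it first applies $T_1$, which takes the observer to the starting state. Let registers $i,j$ be $\{x\},\{y\}$, and put
$$\Delta=\frac{T_iMN_jT_1-\alpha\,T_iT_1}{1+|\alpha|}.$$
On the configurations now present, $\Delta$ is diagonal. In the process $(P',v')$ its entry is
$$\frac{F'(v',x)F'(x,v')}{1+|\alpha|}\Big(\widehat{P'}(x,y)-\alpha\Big)\in[-1,1].$$
So $(I-\Delta^2)^t$ converges pointwise and boundedly to the indicator of $\widehat{P'}(x,y)=\alpha$. We multiply by this indicator. By dominated convergence, this preserves balance.

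Finally $L$ applies $T_2$. Every step preserves balance, which gives (i). The executions with positive weight are exactly those that pass the script, so Lemma 3.1 gives (ii). □

### 3.3. From finite pieces to the whole process

Fix finite sets $v\in U_1\subseteq U_2\subseteq\cdots$ with union $V$.

**Claim 3.3.** *Let $\phi_j$ be embeddings of $U_j$ into $(P',v')$. Then a subsequence converges pointwise to an embedding $\phi$ of $V$, and the return probabilities satisfy $r\le r'$. If $r=r'$, then $\phi$ is onto.*

**Proof.** Given $x$, fix a walk of positive weight from $v$ to $x$. Once $U_j$ contains this walk, every embedding maps it to a walk of the same length and weight. So $x$ has only finitely many possible images, and a diagonal argument gives $\phi$.

Comparing the rows of $v$ and $v'$ gives $r\le r'$. If $r=r'$, then the rows of $x$ and $\phi(x)$ have equal sums for every $x$. Hence no transition leaves the image of $\phi$, and irreducibility makes $\phi$ onto. □

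**Proof of Theorem 1.** (c)⇒(b). Fix an anonymous experiment. Let $\kappa(x)$ be the total weight of the walks from $v$ to $x$ that produce it. The function $\kappa$ is $\Gamma$-invariant. By (2.1), the experiment has probability $\sum_x\kappa(x)g(x)=\sum_x\kappa(x)\bar g(x)$, which is its probability under $\overline P$.

(b)⇒(a). A $q$-name experiment is generated from the anonymous one and independent randomness.

(a)⇒(c). The pair $(\delta_v,\delta_{v'})$ is balanced. Apply Lemma 3.2 to $U_j$ with $u=v$. The measure $\delta_vL$ has positive mass, so $\delta_{v'}L$ does too, and $U_j$ embeds into $(P',v')$. The same holds with the processes exchanged. Claim 3.3 then gives $r=r'$ and an isomorphism between $(\widehat P,v)$ and $(\widehat{P'},v')$. We identify the two, and it remains to prove $\bar g=\overline{g'}$.

Fix $u\in V$. For large $j$, let $Y_j$ be the set of images of $u$ under embeddings of $U_j$ into $(P,v)$. These sets decrease and are eventually finite. By Claim 3.3 their intersection is the orbit $\Gamma u$. So $Y_j=\Gamma u$ for some $j$. Take $L$ for this $U_j$ and $u$.

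The operator $L$ is a sum over walks, with conditions that depend only on the names and on $\widehat P$. By (2.1), the measures $\delta_vL$ and $\delta_{v'}L$ therefore give position $x$ the masses $\kappa(x)g(x)$ and $\kappa(x)g'(x)$, for one $\Gamma$-invariant function $\kappa$. By Lemma 3.2(ii), $\kappa$ is positive exactly on $\Gamma u$. The total masses are equal, so $\sum_{\Gamma u}g=\sum_{\Gamma u}g'$. ■

**Proof of Corollary 1′.** We have just shown that (a) determines $(\widehat P,v)$, which has the same positive entries as $P$. If $P$ is recurrent, then $r'=r=1$, so both processes equal their transforms. If $\Gamma$ is trivial, then both equal their symmetrizations. ■

## 4. Lemma 3.1: certifying a table with boundedly many registers

Fix a table $(U,\chi)$ with $n$ elements. The plan is to arrange $U$ in a rooted forest so that each entry of the table follows from data attached to its two elements and from their relative position. A traversal of the forest then copies the table.

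To navigate this forest, some elements need labels with unboundedly many bits. We choose these elements so that each one splits many others. Its label can then be stored in a weighted sum along its row, using only a bounded number of bits at each element.

### 4.1. Marks, scales and rounds

For $S\subseteq U$, two elements $y,y'$ are in the same *$S$-class* if $\chi(z,y)=\chi(z,y')$ for all $z\in S$. The values $\chi(x,\cdot)$ cut an $S$-class $Y$ into *parts*, of sizes $a_1\ge a_2\ge\cdots$. We use three notions.

- The *excess* $e_S(x)$ is the sum over all classes of $a_2+a_3+\cdots$.
- The *exceptional set* $E_S(x)$ is the union of the parts that contain at most half of their class.
- A set $B$ of values divides each class into two *sides*, according to whether $\chi(x,y)\in B$. Let $b_S(x,B)$ be the sum over all classes of the size of the smaller side.

Both $e_S$ and $b_S$ can only decrease as $S$ grows. Class by class, $e_S(x)\le|E_S(x)|\le2e_S(x)$. We shall often use that
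$$\text{two elements of one $S$-class outside $E_S(x)$ have the same value in row $x$.}\tag{4.1}$$
Concavity of the square root gives
$$\sqrt{a_1+a_2+\cdots}\le\sqrt{a_1}+\tfrac12\textstyle\sum_{i\ge2}\sqrt{a_i}.\tag{4.2}$$
Finally,
$$\max_B b_S(x,B)\ge e_S(x)/8.\tag{4.3}$$
To see this, choose $B$ uniformly at random. A class $Y$ contains at least $|Y\cap E_S(x)|\,|Y|/4$ unordered pairs with different values, and $B$ separates each with probability $1/2$. The smaller side has size at least the number of separated pairs divided by $|Y|$. Summing over $Y$ gives (4.3).

**Claim 4.1.** *There are sets $S_0\supseteq S_1\supseteq\dots\supseteq S_{s^*}=\emptyset$, with $s^*=O(\log 2n)$, such that*

*(i) $e_{S_s}(x)\le10^{4s}/4$ for all $x$ and $s$, and in particular $e_{S_0}(x)=0$;*

*(ii) $e_{S_s\setminus\{z\}}(z)\ge100^s/4$ for all $z\in S_s\setminus S_{s+1}$.*

**Proof.** Let $\Phi(S)$ be the sum of $\sqrt{|Y|}$ over the $S$-classes. By (4.2),
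$$\tfrac12\sqrt{e_S(x)}\le\Phi(S\cup\{x\})-\Phi(S)\le e_S(x).$$
Take $s^*$ least with $10^{4s^*}/4\ge n$. For $s=s^*-1,\dots,0$, let $S_s$ maximize $\Phi(S)-|S|\cdot100^s/4$ among the supersets of $S_{s+1}$. Adding an element does not increase this quantity, which gives (i). Neither does removing an element of $S_s\setminus S_{s+1}$, which gives (ii). □

We call the elements of $S_0$ *marks*. Those in $S_s\setminus S_{s+1}$ have *scale* $s$. Put $c_s=10^{4s+4}$. Then
$$e_S(x)\le c_s\quad\text{and}\quad|E_S(x)|\le2c_s\qquad\text{whenever }S\supseteq S_{s+1}.$$

We divide the marks into *rounds* $Z_1,\dots,Z_m$, treating the scales from highest to lowest. Write $E_t(x)$ for $E_S(x)$ with $S=Z_1\cup\dots\cup Z_{t-1}$. Round $Z_t$ is a maximal set of remaining marks of the current scale whose sets $E_t(z)$ are pairwise disjoint. By Claim 4.1(i), $E_{m+1}(x)=\emptyset$ for every $x$.

**Claim 4.2.** *Scale $s$ has at most $6c_s^2+1$ rounds.*

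**Proof.** Write $c=c_s$, and let $x$ be in the last round of the scale. In each $S_{s+1}$-class, fix a largest part of row $x$. Let $A$ be the set of elements outside these parts, so $|A|\le c$.

Let $t$ be a round of this scale. If $E_t(x)$ contains an element outside $A$, then that element's current class $Y$ satisfies $|Y|\le2|Y\cap A|$. Classes from different rounds are nested or disjoint. So the classes with this property cover at most $2c$ elements, and all the sets $E_t(x)$ lie in one set of size at most $3c$.

In each round $t$ of the scale before the last, maximality gives an element $y\in E_t(x)\cap E_t(z)$ with $z\in Z_t$. The class of $y$ then shrinks by at least half, to a size of at most $2c$. This can happen to a given $y$ at most $1+\log_2(2c)\le2c$ times. □

### 4.2. Pointers and a forest

Let $p_t(y)$ be the mark $z\in Z_t$ with $y\in E_t(z)$, if there is one. It is unique by disjointness.

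For $z\in Z_t$, draw a *pointer* from $x$ to $z$ if $E_t(z)$ meets $E_t(x)\cup\{x\}$. Thus $y$ points to $p_t(y)$. Each element has at most $2c_s+1$ pointers into a round of scale $s$. Let $H$ be the undirected graph formed by the pointers.

**Claim 4.3.** *Let $K\subseteq U$ and $x,y,y'\notin K$, with neither $y$ nor $y'$ in the component of $x$ in $H-K$. Suppose that for each $t$ one of the following holds:*

- *$p_t(y)$ and $p_t(y')$ are both undefined;*
- *both are defined and lie outside $K$;*
- *both equal the same $z\in K$, and $\chi(z,y)=\chi(z,y')$.*

*Then $\chi(x,y)=\chi(x,y')$.*

**Proof.** Let $t$ be the first round in which the second alternative holds, or $t=m+1$ if there is none. By (4.1) and induction on the earlier rounds, $y$ and $y'$ lie in the same $(Z_1\cup\dots\cup Z_{t-1})$-class.

Neither lies in $E_t(x)$. This is clear for $t=m+1$. For $t\le m$, if $y\in E_t(x)$, then both $x$ and $y$ point to $p_t(y)\notin K$, and so they lie in one component of $H-K$. The same applies to $y'$. Now apply (4.1). □

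**Groups.** We partition $U$ recursively. A *piece* is a connected set $C$ in $H$ with a chosen *leader* $\ell\in C$. The first pieces are the components of $H$, with arbitrary leaders.

The *group* $Q$ of a piece is the set reached from $\ell$ by following pointers inside $C$. No pointer goes from $Q$ to $C\setminus Q$. Since $C$ is connected, each component of $H[C\setminus Q]$ has an element that points into $Q$. We make that component a new piece, with that element as its leader. The *parity* of an element is the parity of the recursion depth of its group. Then
$$\ell\text{ is the only leader in $C$ whose pointers into $C$ all end at elements of its own parity.}\tag{4.4}$$
Indeed, the pointers from $\ell$ into $C$ end in $Q$. Every other leader in $C$ points into its parent group, which lies in $C$ and has the opposite parity.

**Labels.** In each group fix a tree of pointers rooted at the leader. Declare a non-leader $z$ to be in conflict with the other elements of its round to which its tree parent points. If $z$ has scale $s$, this declares at most $2c_s$ conflicts for $z$. So the conflict graph on a round is $4c_s$-degenerate, and we can color it properly with $4c_s+1$ *tags*.

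The *label* of a mark consists of its scale, the index of its round within that scale, and its tag. Call a pointer from $x$ to $z$ *clear* if $x$ points to no other mark with the same label. All tree pointers are clear.

Breadth-first search from $\ell$ along clear pointers inside $C$, taking labels in increasing order, therefore lists exactly $Q$. Each element of $Q$ has an *address*: the sequence of labels by which this search reaches it from $\ell$.

**The forest.** Turn each group into a path, in the order of this search. Attach the leaders of its child groups below the last element. This gives a rooted forest on $U$. We count each element among its own ancestors, and its *depth* is its number of ancestors.

Every pointer joins an element to one of its ancestors or descendants. To check this, take the smallest piece containing both ends. One of the ends must lie in the group of that piece.

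Let $\nu(x,y)$ be the number of common ancestors of $x$ and $y$. The *type* of $y$ records:

- the values $\chi(z,y)$ for the ancestors $z$ of $y$, in order, and hence the depth of $y$;
- for each $t$, whether $p_t(y)$ is undefined, a non-ancestor of $y$, or an ancestor of $y$, and in the last case its depth.

**Claim 4.4.** *For each fixed $x$, the value $\chi(x,y)$ depends only on the type of $y$ and on $\nu(x,y)$.*

**Proof.** Let $y,y'$ have the same type and let $\nu=\nu(x,y)=\nu(x,y')$. If $\nu$ is the depth of $x$, then the type records the value. If $\nu$ is the depth of $y$, then $y=y'$.

Otherwise let $K$ consist of the first $\nu$ ancestors of $x$. These are also the first $\nu$ ancestors of $y$ and of $y'$. The subtree rooted at the next ancestor of $x$ contains neither $y$ nor $y'$, and every edge of $H$ leaving it ends in $K$. Equality of types gives the remaining hypothesis of Claim 4.3. □

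### 4.3. Writing the labels

A row may contain many distinct values, so a reader must first decide which of them to count. We let the reader work from the lowest scale upward, making this choice afresh at each scale.

Call $z\in S_s$ *active at $s$* if $e_{S_s\setminus\{z\}}(z)\ge100^s/4$. By Claim 4.1(ii), every mark is active at its own scale. For active $z$, let $B_s(z)$ maximize $b_{S_s\setminus\{z\}}(z,\cdot)$ among the sets of values in row $z$, breaking ties lexicographically. For $w:U\to\mathbb Z$, put
$$R_s(z,w)=\sum_{y:\ \chi(z,y)\in B_s(z)}w(y).$$

At scale $s$, the round index and tag together take at most $(6c_s^2+1)(4c_s+1)<(2\cdot10^s)^{46}$ values. We encode them by 46 digits in base $2\cdot10^s$.

**Claim 4.5.** *There are functions $w_0,\dots,w_{46}:U\to\{0,\dots,84\}$ such that:*

*(i) a mark $z\in S_s$ that is active at $s$ belongs to $S_{s+1}$ if and only if $\lfloor R_s(z,w_0)/10^s\rfloor$ is odd;*

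*(ii) if $z$ has scale $s$, then $R_s(z,w_i)\bmod 2\cdot10^s$ is its $i$th digit, for $1\le i\le46$.*

**Proof.** List the marks as $z_1,\dots,z_h$ in order of non-increasing scale. Let $\mathcal P_j$ be the partition into $\{z_1,\dots,z_j\}$-classes. Place 84 tokens on each element.

*Step 1: distributing the tokens.* We treat $j=h,\dots,1$. We maintain that, just before $z_j$ is treated, each $Y\in\mathcal P_j$ holds at least $84\sqrt{|Y|}$ unassigned tokens. This is true at the start.

Suppose $z_j$ cuts $Y\in\mathcal P_{j-1}$ into at least two parts, of sizes $a_1\ge a_2\ge\cdots$. Put $e=a_2+a_3+\cdots$. Assign to $z_j$:

- $\lceil20\sqrt{a_i}\rceil$ tokens from part $i$, for each $i\ge2$;
- $\lceil20\sqrt{\min(a_1,e)}\rceil$ tokens from part 1.

These tokens are available, and they number at most $42\sum_{i\ge2}\sqrt{a_i}$. By (4.2), at least $84\sqrt{|Y|}$ remain in $Y$.

*Step 2: forming pairs.* Let a set $B$ divide such a class $Y$ into two sides, the smaller of size $d$. Each side holds at least $20\sqrt d$ tokens of $z_j$. For the side without part 1, this is subadditivity of the square root. For the other side, use subadditivity if $a_1\le e$, and use $e\ge d$ otherwise.

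Call two tokens of $z_j$ a *$B$-pair* if they lie in the same class of $\mathcal P_{j-1}$ and on opposite sides. Summing over classes, $z_j$ has at least $20\sqrt{b_{\{z_1,\dots,z_{j-1}\}}(z_j,B)}$ disjoint $B$-pairs.

Suppose $z_j\in S_s$ is active at $s$. Then $\{z_1,\dots,z_{j-1}\}\subseteq S_s\setminus\{z_j\}$. By monotonicity and (4.3), the number of disjoint $B_s(z_j)$-pairs is at least
$$20\sqrt{100^s/32}>3\cdot10^s.$$

Going through the scales at which $z_j$ is active in increasing order, select a *pool* of $2\cdot10^s$ such pairs for each. The lower pools use fewer than $10^s/2$ tokens in total, so all selected pairs can be taken disjoint.

*Step 3: choosing one token from each pair.* Each function $w_i$ is defined by choosing one token from every selected pair and letting $w_i(y)$ count the chosen tokens on $y$.

Start with arbitrary choices and adjust them for $j=1,\dots,h$ in turn. The two tokens of a pair of $z_j$ have the same value in the row of every earlier mark. So adjusting this pair does not affect the sums of earlier marks. The pool of $z_j$ for scale $s$ can move $R_s(z_j,w_i)$ through $2\cdot10^s+1$ consecutive integers, and hence to any residue modulo $2\cdot10^s$.

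For $i\ge1$, use the pool for the scale of $z_j$ to obtain (ii).

For $i=0$, treat the pools of $z_j$ from highest to lowest. At scale $s$, set the residue to $\lfloor10^s/2\rfloor+10^s$ if $z_j\in S_{s+1}$, and to $\lfloor10^s/2\rfloor$ otherwise. The lower pools later change this sum by less than $\frac29\cdot10^s$. This does not alter $\lfloor R_s(z_j,w_0)/10^s\rfloor$, which proves (i). □

### 4.4. Proof of Lemma 3.1

We describe an *inspector*: a nondeterministic algorithm with unlimited private memory, which is told the format of a pointed table. It accesses the table only through $\mathtt{Rewrite}$ and through queries for $\chi(x,y)$ when $\{x\}$ and $\{y\}$ are registers.

The inspector always knows how many elements have each pattern. So it can copy and clear registers, and test or change the membership of an element held in a singleton register. It can loop over a set with two extra registers, one for the current element and one for the elements already treated. Consequently, any computation that uses boundedly many sets and boundedly many nested loops over elements needs boundedly many registers.

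The inspector first guesses a *marking*. For each element this consists of the values $w_0,\dots,w_{46}$, the parity, and two bits saying whether it is a mark and whether it is a leader. It then uses the following subroutines. Each calls only earlier ones, and recomputes their values whenever it needs them.

1. **Classes.** Given a register $S$ and an element $x$, nested loops give $E_S(x)$, $e_S(x)$, and the values of row $x$ on each class. The numbers $b_S(x,B)$ are then computed privately.

2. **Labels.** The marking gives $S_0$. The set $S_{s+1}$ consists of the inactive elements of $S_s$ and the active ones selected by Claim 4.5(i). Only two consecutive sets are stored at a time. This finds the scale of a given mark, and Claim 4.5(ii) gives the rest of its label.

3. **Pointers.** The labels give the rounds. Hence they give $E_t$, $p_t$, the pointers, and the clear pointers.

4. **The ancestors of $y$.** Start with $K=\emptyset$. Grow the component $C$ of $y$ in $H-K$, find its leader by (4.4), and list its group by breadth-first search. The queue of the search is kept in private memory as a list of addresses, and an address is followed with two registers. Add the group to $K$ and repeat, stopping when $y$ is listed. The elements listed are the ancestors of $y$, in order.

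5. **Parent and type.** Rerunning subroutine 4 retrieves the ancestor of $y$ at any given depth. This gives the parent and the type of $y$.

The inspector aborts if an element that should be unique is not. For an arbitrary table and marking, the outputs of these subroutines are defined without reference to the order of the loops over elements. So, when they return, "parent" and "type" are fixed functions on the table.

Finally the inspector performs a depth-first traversal of the parent relation, starting from the elements without a parent. It stores the current element and the visited set in registers, and builds a copy of the forest in private memory. It aborts unless all elements are visited. At each element $x$ it records:

- the type of $x$, and whether $x$ is in register 1 or 2;
- all triples $\big(\text{type of }y,\ \nu(x,y),\ \chi(x,y)\big)$ for $y\in U$, with $\nu$ computed from the parent function.

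It aborts if two triples for the same $x$ differ only in the last entry. Otherwise the private copy determines every entry of the table, and the inspector outputs the resulting pointed table.

On *every* completed run, the output is isomorphic to the input. On our given table, the marking constructed in Sections 4.1–4.3 yields a completed run, by Claims 4.4 and 4.5. This run uses a bounded number $k$ of registers. It makes polynomially many operations, since the nesting is bounded and each loop has polynomially many iterations.

Write down this run as a script, replacing each query by an assertion of its answer. The given table passes the script, as does every isomorphic one. If another pointed table of the same format passes, then the inspector has a run on it with the same guesses and answers, and so with the same output. The two tables are therefore isomorphic. ■

## 5. Theorem 2: finite processes

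Finite irreducible processes are recurrent, so here $\widehat P=P$. An embedding of one finite process into another is onto, as in Claim 3.3. In both parts we use the operator $L$ of Lemma 3.2 with $U=V$ and $u=v$.

**Proof of Theorem 2(a).** Fix two processes with at most $n$ states. We show that, on the configurations where they are used, all factors of $L$ are polynomials of low degree in the basic operators. The polynomials are the same for both processes.

Suppose register $i$ is $\{x\}$. Then $(I-N_i)M$ acts as the transition matrix with row $x$ set to zero, which has spectral radius below $1$. There are at most $2n$ such matrices in the two processes. The product of their characteristic polynomials has degree at most $2n^2$ and does not vanish at $1$. So $1-z$ has a polynomial inverse modulo this product. Hence $T_i$ is a linear combination of words with at most $2n^2$ moves.

The same argument expresses $J$ as a polynomial in $M$ of degree below $2n$.

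In an assertion, the diagonal operator $\Delta$ takes at most $2n^2$ values in the two processes. By interpolation, the indicator of $\Delta=0$ is a polynomial in $\Delta$ of degree at most $2n^2$.

The script has polynomial length, so $L$ is a linear combination of words with at most $n^C$ moves. If the experiments of that length have the same distribution, then $\delta_vL$ and $\delta_{v'}L$ have the same mass. This mass is positive, so the processes are isomorphic. ■

**Proof of Theorem 2(b).** The configurations form a finite irreducible Markov chain. Its stationary measure $\mu$ has independent uniform names and an independent position with the stationary distribution $\pi$ of $P$. By the ergodic theorem, the frequency of every finite block in the record converges almost surely to its probability under $\mu$. It suffices to show that these probabilities determine $P$ up to renaming.

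Suppose they agree for $P$ and $P'$. Then $(\mu,\mu')$ is balanced. Apply the erasing operator $\big(\sum_aW_{a0}\big)M$ repeatedly. The position keeps its stationary distribution, and all names are eventually blank. Taking the limit shows that
$$\Big(\sum_x\pi(x)\delta_x,\ \sum_{x'}\pi'(x')\delta_{x'}\Big)$$
is balanced.

After applying $L$, the first measure has positive mass. Hence $\delta_{v'}L$ has positive mass for some state $v'$ of $P'$. By Lemma 3.2, $(P,v)$ and $(P',v')$ are isomorphic. ■

## 6. Theorem 3: a lower bound on the number of named states

In the *bijective pebble game* [8], Spoiler lifts a pair of pebbles, Duplicator gives a bijection between the two vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a partial isomorphism.

We use the following result of Cai, Fürer and Immerman [3], in the form given by this game; see also [14]. There is $\varepsilon>0$ such that, for infinitely many $n$, Duplicator wins with $\lfloor\varepsilon n\rfloor+2$ pairs of pebbles on two non-isomorphic graphs with $n-1$ vertices.

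Add to each graph a root adjacent to all other vertices. The rooted graphs are connected and non-isomorphic. Duplicator still wins, by mapping root to root.

Call two configurations *matched* if they have at most $\varepsilon n$ non-blank states, and these states can be paired, preserving names, so that together with the two positions they form a winning position for Duplicator. The initial configurations are matched.

In matched configurations the observers read the same name. Writing the same name keeps the configurations matched, provided at most $\varepsilon n$ states remain non-blank.

For a move, let Spoiler lift a spare pair of pebbles. Duplicator's bijection maps the neighbors of one position onto the neighbors of the other, and corresponding moves give matched configurations. So the two uniform moves can be coupled to stay matched.

The number of non-blank states at each time is determined by the record. By induction on its length, every record for which this number never exceeds $\varepsilon n$ has the same probability in both graphs. ■
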